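# Intrinsic Bounds on Estimating the Critical FDR Level of Two-Sided Student Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When many hypotheses are tested with Student statistics, the Benjamini–Hochberg procedure may have a positive critical value $\alpha^*$, below which its asymptotic power is zero. Neuvial (2010) computed $\alpha^*$ for a known, common effect size. We determine how precisely $\alpha^*$ can be estimated from $m$ independent two-sided $p$-values with a fixed number $k$ of degrees of freedom, when the effects follow an unknown distribution.

For bounded effects, the minimax risk for the loss $(\hat\alpha-\alpha^*)^2/\alpha^{*3}$ is equivalent to $(\ln m/\ln\ln m)^k/(k!\,m)$. We also obtain the exact constant for effects with tails $\exp(-|\theta/B|^\gamma)$, $\gamma\ge2$. For $\gamma=2$ it involves an elliptic integral. For $\gamma<2$, and under a bound on a moment of order $q\ge k$, we obtain the exact rate. The lower bounds hold even if the proportion of true nulls is known.

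We construct an upper confidence bound on $\alpha^*$ that is valid for every effect distribution and, apart from the case $q=k$, attains these rates up to an iterated logarithm. In contrast, in a non-trivial mixture whose effects have $k+2$ moments, no confidence bound that relies only on concavity of the $p$-value distribution is more precise than $m^{-2/(k+4)}$.

**Keywords:** Multiple testing, False Discovery Rate, criticality, Student distribution, minimax lower bound.

## 1. Introduction

The procedure of Benjamini and Hochberg (1995), denoted by BH95, controls the False Discovery Rate (FDR) of independent tests at any level $\alpha$. However, it rejects a positive fraction of the hypotheses only if $\alpha$ is at least a critical value $\alpha^*$. This value depends on the unknown distribution of the effects, which raises three questions:

1. a **resolution problem**: how sharp is the transition at $\alpha^*$ when $m$ hypotheses are tested?
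2. an **estimation problem**: how precisely do the $p$-values determine $\alpha^*$?
3. a **certification problem**: can the data guarantee that a given level exceeds $\alpha^*$?

We answer these questions for two-sided Student tests.

### 1.1 Criticality and its estimation

**Criticality.** The phenomenon was discovered by Chi (2007a). He also studied the case $\alpha=\alpha^*$, where under smoothness assumptions the number of rejections grows as a sublinear power of $m$. Chi and Tan (2008) gave bounds that apply to all procedures, and Chi (2007b) examined the role of the number of replicates.

Neuvial (2010) gave a formula for $\alpha^*$ in the Student model with a common effect size. He observed in simulations of the Laplace model that the transition is smoothed for finite $m$. His convergence rates, developed further in Neuvial (2013), concern the density $g$ of the $p$-values at 1, whereas $\alpha^*=1/g(0)$. We are not aware of earlier minimax results for $\alpha^*$ in Student mixtures.

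**Unknown effects.** Jørstad et al. (2008) and van Iterson et al. (2013) estimate the distribution of the effects for sample size calculations. Brennan et al. (2020) and Faridani (2024) give guarantees for bounded functionals of it. The critical value involves an unbounded functional, namely the constant in the polynomial tail of the test statistics. Treating it as a generic tail parameter, in the manner of Hall and Welsh (1984), leads to the rate $m^{-2/(k+4)}$.

**Nearly parametric rates.** Exact constants for analytic densities go back to Golubev and Levit (1996). Logarithmic lower bounds for mixtures were obtained by Kim (2014) and Polyanskiy and Wu (2021), from whom we borrow the idea of perturbing the mixing distribution by Hermite functions.

### 1.2 Lower bounds and optimal estimators

Our main result, Theorem 7, gives the minimax rate for estimating $\alpha^*$ as a function of the tails of the effects. It gives the exact constant when these tails are Gaussian or lighter. The rate $m^{-1/2}$ is unattainable on each of these classes, even locally around a common effect size. With light tails, however, it is missed only by logarithmic factors.

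The upper bounds start from a kernel estimator of $g(0)$ whose bias has the same sign for every effect distribution. The logarithmic lower bounds show that this kernel can itself be produced by a small perturbation of the effect distribution.

**Organization of the paper.** Section 2 sets up the model. Section 3 treats the resolution problem, which serves as a benchmark. Section 4 contains the results on estimation and certification. Proofs are in the Appendix.

## 2. Background and notation

### 2.1 Model

Fix an integer $k\ge1$ and let $a=k/2$. We observe the two-sided $p$-values $P_1,\dots,P_m$ of the statistics
$$T_i=\frac{Z_i+\Theta_i}{\sqrt{S_i/k}},\qquad Z_i\sim\mathcal N(0,1),\quad S_i\sim\chi^2_k,\quad \Theta_i\sim H,$$
where all variables are independent. We call $H$ the effect distribution. The proportion of true nulls is $\pi_0=H(\{0\})$. The model of Neuvial (2010, Section 3.1.2) is $H=\pi_0\delta_0+(1-\pi_0)\delta_\theta$. The distribution function and density of $P_i$ are denoted by $G$ and $g$.

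We work with $Y_i=k/(k+T_i^2)$, whose null distribution is $\nu=\mathrm{Beta}(a,1/2)$. Since $P_i=\nu([0,Y_i])$, observing $Y_i$ is equivalent to observing $P_i$.

Throughout, $\lambda=\theta^2/2$ and $(x)_j=x(x+1)\cdots(x+j-1)$. Positive constants $c,C$ do not depend on $m$ and may change from line to line.

### 2.2 FDR control and criticality

Let $\widehat{\mathbb G}_m$ be the empirical distribution function of the $p$-values. The BH95 procedure rejects the $R_m=m\hat\tau/\alpha$ hypotheses with $p$-value at most
$$\hat\tau=\sup\{u\in[0,1]:\widehat{\mathbb G}_m(u)\ge u/\alpha\}.$$
Its critical value is $\alpha^*=\inf_{u>0}u/G(u)$. The False Discovery Proportion (FDP) is the fraction of true nulls among the rejections. No procedure based on the $p$-values has a positive FDR, $\mathbb E[\mathrm{FDP}\mid R_m>0]$, smaller than $\underline\alpha^*=\pi_0\alpha^*$ (Chi, 2007a).

The next result is obtained by averaging Propositions 9 and 10 of Neuvial (2010) over the effects. Let
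$$\kappa(\theta)=\frac{\mathbb E|Z+\theta|^k}{\mathbb E|Z|^k},\qquad \ell_\theta(y)=e^{-\lambda y}\,\kappa\big(\theta\sqrt{1-y}\big),\quad y\in[0,1].$$
For a possibly signed measure $\mu$, write $\kappa_\mu=\int\kappa\,d\mu$ and $\ell_\mu=\int\ell_\theta\,d\mu(\theta)$.

**Proposition 1 (Critical value for arbitrary effects)** *The density of $Y_i$ with respect to $\nu$ is $\ell_H$. Each $\ell_\theta$ is positive, convex and non-increasing. Consequently $G$ is concave and $\alpha^*=1/\kappa_H$. In particular, $\alpha^*>0$ if and only if $\int|\theta|^k\,dH<\infty$.*

For example, $\alpha^*=1/(1+\mathbb E\Theta^2)$ when $k=2$.

## 3. Criticality for a finite number of hypotheses

In this section we assume the following.

**Condition 1** $0<\pi_0<1$ and $\int|\theta|^{k+2}\,dH<\infty$.

**Lemma 2 (Behavior of $g$ near 0)** *Under Condition 1, there is $\beta>0$ such that, as $u\to0$,*
$$\kappa_H-g(u)\sim(1+2/k)\beta u^{2/k}\qquad\text{and}\qquad \kappa_H-G(u)/u\sim\beta u^{2/k}.$$

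This expansion determines the width of the transition. Let $\Delta_m=m^{-2/(k+4)}$.

**Proposition 3 (The critical window)** *Assume Condition 1 and fix $z\in\mathbb R$.*

1. *The BH95 procedure at level $\alpha_m=1/(\kappa_H-z\Delta_m)$ satisfies*
$$\frac{R_m}{m^{4/(k+4)}}\rightsquigarrow\kappa_H\sup\big\{s\ge0:\sqrt{\kappa_H}\,W(s)+zs\ge\beta s^{1+2/k}\big\},$$
*where $W$ is a standard Brownian motion. The limit is almost surely positive and finite, and $\mathrm{FDP}=\underline\alpha^*+O_P(\Delta_m)$.*

2. *Every sequence of procedures based on the $p$-values, even one that uses $H$, satisfies*
$$\lim_{A\to\infty}\limsup_{m\to\infty}\ \mathbb P\big(R_m\ge Am^{4/(k+4)},\ \mathrm{FDP}\le\underline\alpha^*+z\Delta_m\big)=0.$$

Thus the number of rejections has the same order on both sides of $\alpha^*$, throughout a window of width $\Delta_m$. The same width limits inference based only on concavity of $G$, which is the standing assumption of Neuvial (2010).

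**Proposition 4 (Limits of concavity)** *Let $0<\eta<\eta'<1$. Let $U_m$ be statistics such that $\mathbb P(\alpha^*\le U_m)\ge1-\eta$ whenever the $p$-values are independent with a common concave distribution function. For every $H$ satisfying Condition 1, there is $c>0$ such that*
$$\liminf_{m\to\infty}\mathbb P_H(U_m\ge\alpha^*+c\Delta_m)\ge1-\eta'.$$

For a comparison of two groups of three observations, $k=4$ and $\Delta_m=m^{-1/4}$.

## 4. Estimation of $\alpha^*$

### 4.1 A conservative kernel estimator

The orthogonal polynomials for $\nu$, normalized by $Q_j(0)=1$, are the Jacobi polynomials
$$Q_j(y)=\sum_{l=0}^j\frac{(-j)_l\,(j+a-1/2)_l}{(a)_l\,l!}\,y^l.\tag{1}$$
On the unit sphere of $\mathbb R^{k+1}$, the function $Q_j(1-x_1^2)$ is the zonal harmonic of degree $2j$. Hence $|Q_j|\le1$ on $[0,1]$, and $d_j=1/\int Q_j^2\,d\nu$ is the dimension of the space of spherical harmonics of that degree (Dai and Xu, 2013, Chapter 1). In particular, $d_j=O(j^{k-1})$ and
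$$D_J:=\sum_{j=0}^Jd_j=\binom{2J+k}{k}\sim\frac{(2J)^k}{k!}.$$
We define
$$K_J=\sum_{j=0}^Jd_jQ_j,\qquad \hat\kappa_J=\frac1m\sum_{i=1}^mK_J(Y_i),\qquad \hat\alpha_J=\frac1{\hat\kappa_J\vee1}.$$
The kernel satisfies $|K_J|\le D_J$ and $\int K_J^2\,d\nu=D_J$. Moreover, $\int pK_J\,d\nu=p(0)$ for every polynomial $p$ of degree at most $J$.

**Proposition 5 (Coefficients of the Student likelihood ratio)** *For $j\ge1$, the coefficient $c_j(\theta)=\int Q_j\ell_\theta\,d\nu$ satisfies*
$$0\le c_j(\theta)=\frac{\lambda^j}{(j-1)!}\int_0^1e^{-\lambda u}u^{j-1}(1-u)^{j+a-1/2}\,du\le\Big(\frac{\lambda}{\lambda+j}\Big)^j.$$

Positivity of such coefficients is classical in directional statistics; see Hartman and Watson (1974). Here it fixes the sign of the bias, although the kernel oscillates.

**Corollary 6 (Bias and variance)** *Let $b_J(H)=\sum_{j>J}d_j\int c_j\,dH\ge0$. If $\kappa_H<\infty$, then*
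$$\mathbb E\hat\kappa_J=\kappa_H-b_J(H)\qquad\text{and}\qquad\operatorname{Var}\hat\kappa_J\le\kappa_HD_J/m.$$

### 4.2 Minimax risk and tails of the effects

Given a weight $w\ge1$, let $\mathcal C(w)=\{H:\int w\,dH\le2\}$. For a fixed $B>0$ we consider:

- **Subbotin tails:** $w_\gamma(\theta)=\exp(|\theta/B|^\gamma)$ for $0<\gamma<\infty$;
- **bounded effects:** $w_\infty=1$ on $[-B,B]$ and $w_\infty=\infty$ elsewhere;
- **a bounded moment:** $\tilde w_q(\theta)=1+|\theta/B|^q$ for $q\ge k$.

In each case $\kappa\le Cw$, so $\alpha^*$ is bounded away from 0 on the class. The minimax risk is
$$\mathcal M_m(w)=\inf_{\hat\alpha}\ \sup_{H\in\mathcal C(w)}\ \mathbb E_H\frac{(\hat\alpha-\alpha^*)^2}{\alpha^{*3}},$$
where the infimum is over all functions of the $p$-values. The normalization by $\alpha^{*3}$ does not affect the rates. It makes the exact constant the same near every $H$. Let
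$$\mathbf K'(r)=\int_0^{\pi/2}(\cos^2t+r^2\sin^2t)^{-1/2}\,dt$$
be the complementary complete elliptic integral of modulus $r$.

**Theorem 7 (Minimax estimation of the critical value)** *Fix $k\ge1$ and $B>0$, and let $m\to\infty$.*

1. *If $2\le\gamma\le\infty$, then*
$$\mathcal M_m(w_\gamma)\sim\frac{N_m^k}{k!\,m},\qquad N_m=\begin{cases}\dfrac{\ln m}{(1-2/\gamma)\ln\ln m}&\text{if }\gamma>2,\\[3mm] \dfrac{\sqrt{1+B^2/4}}{\mathbf K'\big(B^2/(B^2+4)\big)}\,\ln m&\text{if }\gamma=2.\end{cases}$$

2. *If $0<\gamma<2$, then $\mathcal M_m(w_\gamma)\asymp(\ln m)^{k(1/2+1/\gamma)}/m$.*

3. *If $q\ge k$, then $\mathcal M_m(\tilde w_q)\asymp m^{-2(q-k)/(2q-k)}$.*

*The lower bounds are local. Let $H^\circ\ne\delta_0$ satisfy $\int w\,dH^\circ<2$. The lower bounds remain true, with the same constant in item 1, if the supremum is restricted to those $H\in\mathcal C(w)$ that have the same $\pi_0$ as $H^\circ$ and lie in a fixed total variation neighborhood of it.*

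For $\gamma>2$, the estimator $\hat\alpha_J$ with $J=\lceil(1+\varepsilon)N_m/2\rceil$ is asymptotically minimax up to a factor $(1+\varepsilon)^k$, and it does not depend on $B$. For $\gamma=2$, we reach the exact constant by composing $K_J$ with a conformal map. Hale and Trefethen (2008) used this device to improve quadrature rules.

For $q=k$, no estimator is uniformly consistent, although criticality occurs throughout the class.

**Remark 8 (The price of unknown variances)** The global lower bounds still hold if one observes the numerators $\sigma_i(Z_i+\Theta_i)$ and the sums of squares $\sigma_i^2S_i$ separately, provided the supremum also runs over arbitrary unknown $\sigma_1,\dots,\sigma_m>0$. If the $\sigma_i$ are known, then $m^{-1}\sum_i|Z_i+\Theta_i|^k/\mathbb E|Z|^k$ is unbiased for $\kappa_H$, with variance $O(1/m)$ on $\mathcal C(w_\gamma)$. The logarithmic factors are therefore due to the unknown variances.

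### 4.3 Confidence bounds without assumptions on the effects

Without a tail assumption, only one-sided inference is possible, as for the functionals studied by Donoho (1988). Fix $\eta\in(0,1)$. For $J=2^i\le m$ with $i\ge0$, let
$$e_J=\Big(\frac{D_J}{2m}\ln\frac{(i+1)(i+2)}{\eta}\Big)^{1/2},\qquad \bar\alpha=\Big(1\vee\max_J\big(\sqrt{\hat\kappa_J\vee0}-e_J\big)\Big)^{-2}.$$

**Proposition 9 (Certifying that a level exceeds $\alpha^*$)**

1. *For every $H$ and $m$, $\mathbb P_H(\alpha^*\le\bar\alpha)\ge1-\eta$.*

2. *If $\alpha^*>0$, then with probability at least $1-\eta$,*
$$1-\sqrt{\alpha^*/\bar\alpha}\le\min_J\big(\alpha^*b_J(H)+4\sqrt{\alpha^*}\,e_J\big).$$
*For $w=w_\gamma$ with $0<\gamma\le\infty$, or $w=\tilde w_q$ with $q>k$, this implies $\bar\alpha-\alpha^*\le C\sqrt{\mathcal M_m(w)\ln\ln m}$ for large $m$, uniformly over $\mathcal C(w)$.*

3. *If a statistic $U$ satisfies $\mathbb P_H(U\le\alpha^*)\ge1-\eta$ for all $H$, then $\mathbb P_H(U>0)\le\eta$ for all $H$.*

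### 4.4 Practical implications

The bound $\bar\alpha$ requires no knowledge of $H$. It also bounds the intrinsic critical value $\underline\alpha^*\le\alpha^*$.

It can certify levels at which there is still nothing to select. Under Condition 1, the asymptotic BH95 threshold at level $\alpha^*+\Delta$ is of order $\Delta^{k/2}$ by Lemma 2. If $\Delta=o(m^{-2/k})$, then with probability tending to 1 no $p$-value falls below this threshold. Yet for $k\ge5$ and effects with Subbotin tails, the error of $\bar\alpha$ is polynomially smaller than $m^{-2/k}$.

These gains require the Student model to be exact and the tests to be independent. The asymptotic statements are for fixed $k$. We have not determined the constants in items 2 and 3 of Theorem 7.

# Appendix: proofs

## Appendix A. Proofs of section 2

**Proof of Proposition 1.** Given $\Theta=\theta$, the variable $(Z+\theta)^2$ is $\chi^2_{1+2I}$, where $I$ is Poisson with mean $\lambda$. Given $I=i$, the variable $Y$ is $\mathrm{Beta}(a,i+1/2)$. The density of $Y$ with respect to $\nu$ is therefore
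$$e^{-\lambda}M_a\big(\lambda(1-y)\big),\qquad\text{where}\quad M_a(z)=\sum_{i\ge0}\frac{(a+1/2)_i}{(1/2)_i}\frac{z^i}{i!}.\tag{2}$$
This function of $y$ is positive, convex and non-increasing.

We have $\mathbb E|Z+\theta|^k=e^{-\lambda}\,\mathbb E[|Z|^k\cosh(\theta Z)]$ and $\mathbb E|Z|^{k+2i}=2^i(a+1/2)_i\,\mathbb E|Z|^k$. Expanding the hyperbolic cosine gives $\kappa(\theta)=e^{-\lambda}M_a(\lambda)$. Hence (2) equals $\ell_\theta(y)$.

If $y(u)$ is the quantile function of $\nu$, then $g(u)=\ell_H(y(u))$. Thus $g$ is non-increasing, and $g(0+)=\kappa_H$ by monotone convergence. Finally, $\kappa(\theta)\asymp(1+|\theta|)^k$. ∎

## Appendix B. Proofs of section 3

Write $\kappa=\kappa_H$ and $u_m=m^{-k/(k+4)}$, so that $\Delta_m=u_m^{2/k}=(mu_m)^{-1/2}$.

**Proof of Lemma 2.** The quantity $-\ell_\theta'(0)=\lambda\kappa(\theta)+\theta\kappa'(\theta)/2$ is positive for $\theta\neq0$ and at most $C(1+|\theta|)^{k+2}$. By convexity and monotone convergence, $(\ell_H(0)-\ell_H(y))/y$ has a positive finite limit as $y\to0$. Since $y(u)\sim cu^{2/k}$, the first claim follows. The second follows by integration. ∎

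**Proof of Proposition 3.** 1. Let
$$X_m(s)=\frac{\widehat{\mathbb G}_m(su_m)-su_m/\alpha_m}{u_m\Delta_m}.$$
If $\mathbb U_m$ is the uniform empirical process, $h\to0$ and $mh\to\infty$, then $h^{-1/2}\mathbb U_m(h\,\cdot)$ converges weakly to $W$ on compact intervals (see Csörgő and Horváth, 1993). With Lemma 2, this shows that $X_m$ converges weakly on compact intervals to
$$X(s)=\sqrt\kappa\,W(s)+zs-\beta s^{1+2/k}.$$

Take $A$ with $\beta A^{2/k}>z$. If $\hat\tau\ge Au_m$, concavity gives
$$\frac{\widehat{\mathbb G}_m(\hat\tau)}{G(\hat\tau)}\ge\frac{Au_m}{\alpha_mG(Au_m)}=1+\frac{\beta A^{2/k}-z+o(1)}{\kappa}\,\Delta_m.$$
The process $\widehat{\mathbb G}_m/G$ is a reverse martingale with mean 1, and its variance at $u$ is at most $1/(mG(u))$. By Doob's inequality,
$$\limsup_m\mathbb P(\hat\tau\ge Au_m)\le\frac{\kappa}{A(\beta A^{2/k}-z)^2}.$$

For $0<s<A$,
$$\Big\{\sup_{[s,A]}X_m>0\Big\}\subset\{\hat\tau\ge su_m\}\subset\Big\{\sup_{[s,A]}X_m\ge0\Big\}\cup\{\hat\tau\ge Au_m\}.$$
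The variable $\sup_{[s,A]}X$ has no atom, being the sum of the Gaussian variable $X(s)$ and an independent variable. Letting $m\to\infty$ and then $A\to\infty$ gives $\hat\tau/u_m\rightsquigarrow\sup\{s:X(s)\ge0\}$. This limit is positive by the law of the iterated logarithm at 0, and finite because $W(s)/s\to0$ at infinity. The limit of $R_m=m\hat\tau/\alpha_m$ follows.

Given the $p$-values, the hypotheses are independently null with probabilities $\pi_0/g(P_i)\ge\underline\alpha^*$. On $\{R_m>0\}$, the conditional mean of the FDP thus lies between $\underline\alpha^*$ and $\pi_0/g(\hat\tau)=\underline\alpha^*+O_P(\Delta_m)$. Its conditional variance is at most $1/(4R_m)=O_P(\Delta_m^2)$.

2. With probability tending to 1, at most $Amu_m/2$ of the $p$-values lie below $Au_m/(4\kappa)$. On this event, if $R_m\ge Amu_m$, at least half of the rejected $p$-values exceed $Au_m/(4\kappa)$. By Lemma 2, the conditional mean of the FDP is then at least $\underline\alpha^*+cA^{2/k}\Delta_m$ for large $m$, with $c$ independent of $A$. Its conditional variance is at most $\Delta_m^2/(4A)$. When $cA^{2/k}\ge z+1$, Chebyshev's inequality bounds the limit superior by $1/(4A)$. ∎

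**Proof of Proposition 4.** Fix $t>0$ and replace $G$ on $[0,tu_m]$ by its chord. The resulting distribution function $\tilde G$ is concave. By Lemma 2, its critical value is at least $\alpha^*+c\Delta_m$ for large $m$, where $c>0$ depends on $t$. The chord has slope at least 1, so
$$\chi^2(G\,\|\,\tilde G)\le tu_m\big(\kappa-g(tu_m)\big)^2\le Ct^{1+4/k}/m.$$
For small $t$, the laws of the two samples are therefore within $\eta'-\eta$ in total variation. It remains to apply the coverage property of $U_m$ under $\tilde G$. ∎

## Appendix C. Proofs of section 4

### Properties of the kernel

**Proof of Proposition 5.** With $I$ as in Appendix A, $\mathbb E[Y^l\mid I=i]=(a)_l/(a+i+1/2)_l$. By (1) and the Chu–Vandermonde identity,
$$\mathbb E[Q_j(Y)\mid I=i]=\frac{(i+1-j)_j}{(a+i+1/2)_j}.$$
This vanishes for $i<j$. For $i\ge j$ it equals
$$\frac{i!}{(i-j)!\,(j-1)!}\int_0^1u^{j-1}(1-u)^{a+i-1/2}\,du.$$
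Summing against the Poisson weights gives the formula. The upper bound follows from $(1-u)^{j+a-1/2}\le e^{-ju}$, after extending the integral to $(0,\infty)$. ∎

**Proof of Corollary 6.** Set $c_0=1$. By Proposition 5, the series $\sum_jd_jc_j(\theta)Q_j$ converges uniformly. It is the orthogonal expansion of the continuous function $\ell_\theta$, so $\kappa(\theta)=\sum_jd_jc_j(\theta)$. Integrating these non-negative terms against $H$ gives the bias. For the variance, $\int K_J^2\ell_H\,d\nu\le\kappa_HD_J$. ∎

**Lemma 10 (Concentration at 0)** *For every continuous function $\varphi$ on $[0,1]$, we have $D_J^{-1}\int\varphi K_J^2\,d\nu\to\varphi(0)$ as $J\to\infty$. Moreover, $\int|K_J|\,d\nu=o(\sqrt{D_J})$.*

**Proof.** Let $p_j=\sqrt{d_j}\,Q_j$. The Christoffel–Darboux formula reads
$$yK_J(y)=A_J\big(p_{J+1}(y)p_J(0)-p_J(y)p_{J+1}(0)\big),\qquad A_J=\int y\,p_Jp_{J+1}\,d\nu\in[-1,1].$$
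Hence $\int y^2K_J^2\,d\nu\le d_J+d_{J+1}=o(D_J)$, and the probability measures $K_J^2\,d\nu/D_J$ converge weakly to $\delta_0$. For the second claim, apply the Cauchy–Schwarz inequality on $[0,\varepsilon]$ and on $[\varepsilon,1]$, and let $\varepsilon\to0$. ∎

### A change of variable for $\gamma=2$

For $v>0$, let $\xi_v(y)=vy/(1+vy)$. This function maps the half-plane $\operatorname{Re}y>-1/(2v)$ onto the unit disc.

For $\varrho>1$, let $E_\varrho=\{(1-\cos\zeta)/2:|\operatorname{Im}\zeta|<\ln\varrho\}$, the interior of an ellipse with foci 0 and 1. We use two classical results of Bernstein (see Trefethen, 2013).

- **(B1)** A function analytic and bounded by $M$ on $E_\varrho$ is within $2M\varrho^{-J}/(\varrho-1)$ of a polynomial of degree $J$, uniformly on $[0,1]$.
- **(B2)** A polynomial of degree $J$ bounded by $M$ on $[0,1]$ is bounded by $M\varrho^J$ on $E_\varrho$.

**Lemma 11** *Let $v>0$, $r_0=v/(1+v)$ and $r\in(0,1)$. There exist $\varrho>1$ and a conformal map $\Phi$ from the disc $|\xi|<r_0/r$ onto $E_\varrho$, real on the real axis, with the following properties.*

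1. *The map $\chi=\Phi\circ\xi_v$ is an increasing diffeomorphism of $[0,1]$.*

2. *There is a positive continuous function $\omega$ on $[0,1]$ such that $\int(\varphi\circ\chi)\,\omega\,d\nu=\int\varphi\,d\nu$ for all continuous $\varphi$.*

3. *If $J\sim t\ln m/(2\ln\varrho)$ for some $t>0$, then*
$$\omega(0)D_J\sim\frac1{k!}\Big(\frac{t\sqrt{1+v}\,\ln m}{\mathbf K'(r)}\Big)^k.$$

**Proof.** We use Schwarz's map between a disc and an ellipse (see Nehari, 1952, Chapter VI). Let sn be the Jacobi function of modulus $r$, with quarter periods $\mathbf K$ and $\mathbf K'=\mathbf K'(r)$.

The function $\operatorname{sn}^2$ maps the strip $|\operatorname{Im}u|<\mathbf K'/2$ onto the disc of radius $1/r$. Two points $u,u'$ of the strip have the same image exactly when $u'\equiv\pm u$ modulo $2\mathbf K$. The function $\sin^2(\pi u/(2\mathbf K))$ makes the same identifications, and maps the strip onto $E_\varrho$ with $\ln\varrho=\pi\mathbf K'/(2\mathbf K)$. Therefore
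$$\Phi(r_0\operatorname{sn}^2u)=\sin^2\frac{\pi u}{2\mathbf K}$$
defines a conformal map. It sends $[0,r_0]=\xi_v([0,1])$ increasingly onto $[0,1]$, which proves item 1.

Item 2 holds with
$$\omega(y)=\chi'(y)\Big(\frac{\chi(y)}y\Big)^{a-1}\Big(\frac{1-\chi(y)}{1-y}\Big)^{-1/2},$$
so that $\omega(0)=\chi'(0)^{k/2}$. Expanding at $u=0$ gives $\chi'(0)=\pi^2(1+v)/(4\mathbf K^2)$. Hence $\sqrt{\chi'(0)}/\ln\varrho=\sqrt{1+v}/\mathbf K'$, which proves item 3. ∎

### Upper bounds in Theorem 7

Let $\hat\kappa$ be an estimator of $\kappa_H$, and set $\tilde\kappa=\hat\kappa\vee1$ and $\hat\alpha=1/\tilde\kappa$. The loss equals $\kappa_H(\tilde\kappa-\kappa_H)^2/\tilde\kappa^2$. It is bounded on each class, which settles the case $q=k$. It is also at most $C(\hat\kappa-\kappa_H)^2$.

On the event $|\hat\kappa-\kappa_H|\le\varepsilon'<1$, the loss is at most $(1-\varepsilon')^{-2}(\hat\kappa-\kappa_H)^2/\kappa_H$. The estimators used for item 1 have uniformly vanishing bias, and their summands are bounded by a power of $\ln m$. By Hoeffding's inequality, the complementary event has probability $o(1/m)$, uniformly in $H$. In all cases it therefore suffices to bound $\mathbb E(\hat\kappa-\kappa_H)^2/\kappa_H$. For $\hat\kappa_J$, Corollary 6 bounds this quantity by $b_J(H)^2+D_J/m$.

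By Proposition 5, for every $x>0$,
$$\int c_j\,dH\le\Big(\frac{x^2}{x^2+2j}\Big)^j+H(|\theta|>x).\tag{3}$$
All the bounds below are uniform over the class.

**Case $\gamma>2$.** Take $x=B(j\ln j)^{1/\gamma}$, so that $H(|\theta|>x)\le2e^{-j\ln j}$. Summing (3) gives
$$b_J(H)\le\exp\{-(1-2/\gamma+o(1))J\ln J\}.$$
For $J=\lceil(1+\varepsilon)N_m/2\rceil$, we get $b_J(H)^2=o(1/m)$ and $D_J\sim(1+\varepsilon)^kN_m^k/k!$. Let $\varepsilon\to0$.

**Case $\gamma\le2$, rate.** Take $x=j^{2/(\gamma+2)}$, so that $x^2\ge j$. Both terms of (3) are at most $2\exp(-cj^{2\gamma/(\gamma+2)})$. Hence $b_J(H)^2=o(1/m)$ for $J=\lceil C(\ln m)^{1/2+1/\gamma}\rceil$ with $C$ large.

**Case $q>k$.** For $j\ge q/2$, Bernoulli's inequality gives $(1+j/\lambda)^{2j/q}\ge2j^2/(q\lambda)$. Thus $c_j(\theta)\le C|\theta|^qj^{-q}$, and $b_J(H)\le CJ^{k-q}$ for large $J$. Take $J=\lceil m^{1/(2q-k)}\rceil$.

**Case $\gamma=2$, constant.** We first extend $\ell_H$ to complex arguments. For even $k$, $\kappa$ is a polynomial, so $M_a(z)$ is $e^z$ times a polynomial of degree $a$. For odd $k$, comparing coefficients shows that $M_a(z)=\mathbb E M_{a+1/2}(zV)$, where $V\sim\mathrm{Beta}(a+1/2,1/2)$. In both cases (2) gives
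$$|\ell_\theta(y)|\le C(1+\lambda|1-y|)^{a+1}e^{-\lambda\min(1,\operatorname{Re}y)},\qquad y\in\mathbb C.$$
Since $w_2=e^{2\lambda/B^2}$, the functions $\ell_H$ with $H\in\mathcal C(w_2)$ are analytic on $\operatorname{Re}y>-2/B^2$ and uniformly bounded on compact subsets of this half-plane.

Apply Lemma 11 with $v=B^2/4$ and $r>r_0$. The disc $|\xi|\le r_0/r<1$ corresponds under $\xi_v$ to such a compact subset. Hence $\ell_H\circ\chi^{-1}$ is analytic and uniformly bounded on $E_\varrho$. Define
$$\hat\kappa=\frac1m\sum_{i=1}^m\omega(Y_i)K_J(\chi(Y_i)),\qquad J=\Big\lceil\frac{(1+\varepsilon)\ln m}{2\ln\varrho}\Big\rceil.$$
Its expectation is $\int K_J\,(\ell_H\circ\chi^{-1})\,d\nu$. By (B1) and the reproducing property of $K_J$, its bias is $O(\sqrt{D_J}\,\varrho^{-J})=o(m^{-1/2})$. By Lemma 10,
$$m\operatorname{Var}\hat\kappa\le\kappa_H\int(\omega\circ\chi^{-1})K_J^2\,d\nu\sim\kappa_H\,\omega(0)D_J.$$
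Apply item 3 of Lemma 11, then let $\varepsilon\to0$ and $r\downarrow r_0=B^2/(B^2+4)$. ∎

### Lower bounds in Theorem 7

Fix $H^\circ$ as in the theorem. Let $\kappa^\circ=\kappa_{H^\circ}$, and let $H^+$ be $H^\circ$ conditioned on $\theta\ne0$. The function $\ell_{H^\circ}$ is continuous and bounded below by $\ell_{H^\circ}(1)>0$.

The first lemma reduces the problem to constructing one perturbation of $H^\circ$.

**Lemma 12** *Let $\mu=\mu_m$ be non-zero signed measures with $\mu(\mathbb R)=\mu(\{0\})=0$, and let $f=\ell_\mu$. Suppose that for some $\sigma=\sigma_m>0$,*
$$\int f^2\,d\nu\le(1+o(1))\sigma^2,\qquad\int y^2f^2\,d\nu=o(\sigma^2),\qquad\int w\,d|\mu|=o(\sigma\sqrt m).\tag{4}$$
*Then the local minimax risk at $H^\circ$ is at least $(1-o(1))f(0)^2/(m\sigma^2)$.*

**Proof.** Choose $h=h_m$ such that $h\int w\,d|\mu|\to0$ and $m\sigma^2h^2\to\infty$. For $|s|\le h$, let
$$H_s=H^\circ+h\big(|\mu|-|\mu|(\mathbb R)H^+\big)+s\mu.$$
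For large $m$, these are probability measures with the same atom at 0 as $H^\circ$. Moreover, $\int w\,d|H_s-H^\circ|\to0$ uniformly in $s$, so they belong to the local class. Since $\ell_\theta\le\kappa(\theta)\le Cw(\theta)$, we also have $\ell_{H_s}\to\ell_{H^\circ}$ uniformly in $y$ and $s$.

For each $\varepsilon>0$, there is $C_\varepsilon$ such that $1/\ell_{H^\circ}(y)\le1/\kappa^\circ+\varepsilon+C_\varepsilon y^2$. By (4), the Fisher information therefore satisfies
$$\mathcal I(s)=\int\frac{f^2}{\ell_{H_s}}\,d\nu\le(1+o(1))\frac{\sigma^2}{\kappa^\circ}.$$
Also, $\frac d{ds}\alpha^*(H_s)=-f(0)/\kappa_{H_s}^2$.

Give $s$ the prior density $h^{-1}\cos^2(\pi s/(2h))$ on $[-h,h]$, whose information is $\pi^2/h^2=o(m\sigma^2)$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,
$$\mathbb E(\hat\alpha-\alpha^*(H_s))^2\ge\frac{\big(\mathbb E\frac d{ds}\alpha^*(H_s)\big)^2}{m\,\mathbb E\,\mathcal I(s)+\pi^2/h^2}\ge(1-o(1))\frac{f(0)^2}{m\sigma^2(\kappa^\circ)^3}.$$
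The result follows because $\alpha^*(H_s)\to1/\kappa^\circ$ uniformly. ∎

The second lemma produces a measure $\mu$ with prescribed $\ell_\mu$. Let $\phi_v$ be the $\mathcal N(0,v)$ density. If $H=\mathcal N(0,v)$, then $T/\sqrt{1+v}$ is a central Student variable. Taking the ratio of the two Student densities gives
$$L_v(y):=\int\ell_\theta(y)\phi_v(\theta)\,d\theta=(1+v)^a(1+vy)^{-a-1/2}.\tag{5}$$
For the same reason, $y_v=(1+v)y/(1+vy)$ has law $\nu$ when $y$ has law $L_v\,d\nu$.

**Lemma 13 (Inversion)** *Let $v>0$ and $t\in(0,1)$. Let $F(\xi)=\sum_jF_j\xi^j$ have real coefficients with $\|F\|_t:=\sum_j|F_j|t^{-j}<\infty$. There is a real function $\psi$ such that*
$$\int\ell_\theta(y)\psi(\theta)\,d\theta=L_v(y)F(\xi_v(y))\quad\text{on }[0,1],\qquad|\psi|\le C\|F\|_t\,\phi_{(1+t)v},$$
*where $C$ depends only on $k$ and $t$. Its total mass is $\int L_v\,(F\circ\xi_v)\,d\nu$.*

**Proof.** Define
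$$\psi_j(\theta)=\frac{(1+v)^a(-v)^j}{(a+1/2)_j}\,\frac{\partial^j}{\partial v^j}\big[(1+v)^{-a}\phi_v(\theta)\big].$$
For complex $v'$ with $|v'-v|\le tv$, we have
$$|v'|\ge(1-t)v,\qquad|1+v'|\ge(1-t)(1+v),\qquad\operatorname{Re}\frac1{v'}\ge\frac1{(1+t)v}.$$
Cauchy's estimate and $j!\le(a+1/2)_j$ then give $|\psi_j|\le Ct^{-j}\phi_{(1+t)v}$.

Divide (5) by $(1+v)^a$ and differentiate $j$ times under the integral, which these Gaussian bounds justify. This gives $\int\ell_\theta\psi_j\,d\theta=L_v\xi_v^j$. Take $\psi=\sum_jF_j\psi_j$. The formula for the mass follows from $\int\ell_\theta\,d\nu=1$. ∎

**Case $\gamma=2$.** Apply Lemma 11 with $v=B^2/4$, this time with $r<r_0$. For $\varepsilon\in(0,1)$, let
$$n=\Big\lfloor\frac{(1-\varepsilon)\ln m}{2\ln\varrho}\Big\rfloor,\qquad\bar K_n=\int L_v\,(K_n\circ\chi)\,d\nu,\qquad F=K_n\circ\Phi-\bar K_n.$$
By Lemma 10 and a change of variable, $\bar K_n=o(\sqrt{D_n})$. By (B2), $|F|\le2D_n\varrho^n$ on the disc of radius $r_0/r>1$. For a fixed $t\in(r/r_0,1)$, Cauchy's estimates give $\|F\|_t\le CD_n\varrho^n$.

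Let $\mu$ have the density $\psi$ given by Lemma 13. It has total mass 0 and no atoms. Since $2(1+t)v<B^2$, the function $w_2\phi_{(1+t)v}$ is integrable. Therefore
$$\int w_2\,d|\mu|\le CD_n\varrho^n=o(\sqrt m).$$

Here $f=L_v\,(K_n\circ\chi-\bar K_n)$, so $f(0)\sim(1+v)^aD_n$. By the change of variable in Lemma 11 and by Lemma 10, the first two conditions in (4) hold with $\sigma^2=(1+v)^{2a}D_n/\omega(0)$. Lemma 12 gives the lower bound $(1-o(1))\,\omega(0)D_n/m$. Apply item 3 of Lemma 11, then let $\varepsilon\to0$ and $r\uparrow r_0$.

**Case $\gamma\ne2$.** For $\varepsilon\in(0,1)$, let
$$x=B\Big(\frac{\varepsilon\ln m}4\Big)^{1/\gamma},\qquad v=\frac{x^2}{6\ln m}\asymp(\ln m)^{2/\gamma-1},$$
with $x=B$ if $\gamma=\infty$. Then $w_\gamma(x)\le m^{\varepsilon/4}$. Let $n\to\infty$ be such that
$$\big(12(1+v)/v\big)^n\le m^{(1-\varepsilon)/2+o(1)}.\tag{6}$$
In particular, $n=O(\ln m)$.

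Put $p=K_n-1$, $f_0(y)=L_v(y)p(y_v)$ and $\sigma^2=(1+v)^aD_n$. We use $L_v\le(1+v)^a$, $y\le y_v$, and the law of $y_v$ under $L_v\,d\nu$. These give $\int f_0\,d\nu=0$, $f_0(0)\sim\sigma^2$, and
$$\int f_0^2\,d\nu\le\sigma^2,\qquad\int y^2f_0^2\,d\nu\le(1+v)^a\int y^2p^2\,d\nu=o(\sigma^2).\tag{7}$$

The coefficients of $Q_j$ alternate in sign, so their absolute values sum to $Q_j(-1)$. Since $-1\in E_6$, (B2) gives $Q_j(-1)\le6^j$. Apply Lemma 13 with $t=1/2$ and $F(\xi)=p(\xi(1+v)/v)$. We obtain a function $\psi$ of mass 0 with $\int\ell_\theta\psi\,d\theta=f_0$ and
$$|\psi|\le CA\,\phi_{3v/2},\qquad A=D_n\big(12(1+v)/v\big)^n\le m^{(1-\varepsilon)/2+o(1)}.$$

Let $\mu$ be obtained from $\psi(\theta)\,d\theta$ by moving all the mass outside $[-x,x]$ to the point $x$. Then $\mu(\mathbb R)=\mu(\{0\})=0$ and
$$\int w_\gamma\,d|\mu|\le CAm^{\varepsilon/4}=o(\sqrt m).$$
For $|\theta|>x$, we have $\phi_{3v/2}(\theta)\le\sqrt2\,m^{-1}\phi_{3v}(\theta)$. We also have $|\ell_\theta-\ell_x|\le\kappa(\theta)$, because $\kappa$ is even and convex. By (5) at $y=0$,
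$$\sup_y|\ell_\mu(y)-f_0(y)|\le CA(1+3v)^a/m\to0.$$
Together with (7), this proves (4). Lemma 12 gives the lower bound $(1-o(1))(1+v)^aD_n/m$.

It remains to choose $n$.

- If $\gamma>2$, then $\ln(12(1+v)/v)\sim(1-2/\gamma)\ln\ln m$. Hence $n=\lfloor(1-\varepsilon)N_m/2\rfloor$ satisfies (6). The lower bound is equivalent to $(1-\varepsilon)^kN_m^k/(k!\,m)$, and we let $\varepsilon\to0$.
- If $\gamma<2$, then $v\to\infty$. Hence $\varepsilon=1/2$ and $n=\lfloor\ln m/(4\ln24)\rfloor$ satisfy (6). In this case $(1+v)^aD_n\asymp(\ln m)^{k(1/2+1/\gamma)}$.

**Case $q\ge k$.** Let $x=m^{1/(2q-k)}$ and $H'=H^\circ+tx^{-q}(\delta_x-H^+)$. For a small fixed $t>0$ and large $m$, $H'$ belongs to the local class. Since $\int\ell_H^2\,d\nu\le\kappa_H$ for every $H$,
$$\int\frac{(\ell_{H'}-\ell_{H^\circ})^2}{\ell_{H^\circ}}\,d\nu\le\frac{t^2x^{-2q}\big(\kappa(x)+\kappa_{H^+}\big)}{\ell_{H^\circ}(1)}\le\frac{Ct^2}m.$$
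For small $t$, the laws of the two samples are thus within $1/2$ in total variation. On the other hand, $\kappa_{H'}-\kappa^\circ\asymp x^{k-q}$, so the two critical values differ by at least $cx^{k-q}$. Le Cam's two-point bound shows that the average of the two risks is at least $cx^{2(k-q)}$. This completes the proof of Theorem 7. ∎

**Proof of Remark 8.** Each lower bound above is a bound on a Bayes risk. Replace every effect distribution in the prior by its symmetrization. This changes neither the class, nor $\alpha^*$, nor the law of the $p$-values, and it makes the signs of the $T_i$ uninformative.

Draw the $\ln\sigma_i$ independently and uniformly on $[-L,L]$. The $i$-th observation is equivalent to $(T_i,\ln\sigma_i+W_i)$, where $W_i=\frac12\ln((Z_i+\Theta_i)^2+S_i)$. Its law is within $\mathbb E\min(1,|W_i|/(2L))$ in total variation of the law of $(T_i,\ln\sigma_i)$, whose second coordinate is independent noise. The loss is bounded once estimators are clipped to $[0,1]$. Letting $L\to\infty$ for fixed $m$ therefore transfers the Bayes bounds. ∎

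### Confidence bounds

**Proof of Proposition 9.** Item 1 is trivial if $\alpha^*=0$, so assume that $\kappa=\kappa_H<\infty$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). If $X_i\le b$ are i.i.d. with $\mathbb EX_i^2\le V$, their mean exceeds its expectation by more than $\sqrt{2Vx/m}+bx/(3m)$ with probability at most $e^{-x}$. Apply it to $\pm K_J(Y_i)$ with $b=D_J$ and $V=\kappa D_J$, and take a union bound over $J$. Each of the following statements then holds for all $J$ with probability at least $1-\eta$:
$$\hat\kappa_J\le\kappa-b_J(H)+2\sqrt\kappa\,e_J+e_J^2,\qquad\hat\kappa_J\ge\kappa-b_J(H)-2\sqrt\kappa\,e_J-e_J^2.$$

Since $b_J(H)\ge0$, the first statement gives $\hat\kappa_J\le(\sqrt\kappa+e_J)^2$. Together with $\kappa\ge1$, this proves item 1.

The second statement gives
$$\sqrt\kappa-\bar\alpha^{-1/2}\le\frac{b_J(H)+e_J^2}{\sqrt\kappa}+3e_J.$$
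This implies the inequality in item 2 when $e_J\le\sqrt\kappa$, and that inequality is trivial otherwise. For the rates, round the degrees used above for $\hat\kappa_J$ up to a power of 2, and use $e_J^2\le CD_J\ln\ln m/m$.

For item 3, mix $H$ with a proportion $\varepsilon$ of the Cauchy distribution. The mixture has critical value 0 by Proposition 1, so $U>0$ has probability at most $\eta$ under it. Let $\varepsilon\to0$. ∎
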